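# The Competitive Ratio of Joint Pricing and Scheduling in EV Charging Networks under Real-Time Electricity Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A charging operator that buys electricity at real-time prices must promise each arriving electric vehicle (EV) its energy before learning what that energy will cost. Existing logarithmic competitive ratios for joint pricing and scheduling assume that all electricity prices are known in advance. This paper removes that assumption for networks in which charging rates are small relative to capacity and every EV values energy above the highest electricity price. Let $\kappa$, $\rho$ and $\delta$ be the fluctuation ratios of the margin on energy, the net values and the lengths of stay, and let each EV accept at most $M$ stations. When stays last at least $\sqrt\kappa$ slots, we prove that the optimal randomized competitive ratio for social welfare is

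$$\Theta\big(\sqrt{\kappa}\,\ln(2\delta)+M\ln(1+\kappa/M)+\ln\rho\big),$$

and that posted prices attain it. For a single station, with no condition relating stays to $\kappa$, an explicit recursion gives the optimal ratio up to an additive logarithmic term. The square root appears only when requests and prices are both unknown. It also disappears if prices are independent of the requests and the operator knows just their means.

## 1 Introduction

A driver who plugs in at a public charging station expects a price and a guarantee that the requested energy will arrive before departure. An operator that buys in a real-time market must give this guarantee without knowing who will arrive next or what electricity will cost during the stay.

Competitive analysis has largely treated these two uncertainties separately. One line of work decides which EVs to admit when prices are known. Bostandoost, Sun, Joe-Wong and Hajiesmaili [1] give a posted-price algorithm with a logarithmic competitive ratio (CR) for one station, and leave several stations open. Another line decides when to buy energy at unknown prices for demand that is not subject to admission control [2, 3, 4]. An operator has both problems at once. *How much welfare must a charging network lose when it commits to EVs before it sees the price of electricity?*

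Section 2 defines the model, and Section 3 presents the algorithm, the results and the lower bounds. Section 4 proves the upper bounds. Sections 5 and 6 discuss related work and conclude.

### 1.1 Contributions

Let values per unit of energy lie in $[L,U]$, electricity prices in $[p^{\min},p^{\max}]$ with $p^{\max}<L$, and lengths of stay in $[D^{\min},D^{\max}]$. Each EV names at most $M$ stations. Define

$$\kappa=\frac{L-p^{\min}}{L-p^{\max}},\qquad \rho=\frac{U-p^{\max}}{L-p^{\max}},\qquad \delta=\frac{D^{\max}}{D^{\min}},\qquad \Gamma=M\ln\Big(1+\frac{\kappa}{M}\Big).$$

As in [1], all upper bounds assume that charging rates are small relative to capacity.

First, we give an explicit number $A=A(\kappa,D^{\min},D^{\max})$ such that no online algorithm has a CR below $A$, while a posted-price algorithm achieves $A+O(\Gamma+\ln(2\rho\delta))$. When $D^{\min}\ge\sqrt\kappa$, the optimal CR is $\Theta(\sqrt\kappa\ln(2\delta)+\Gamma+\ln\rho)$. With five-minute slots and stays of at least an hour, this condition allows $\kappa\le144$.

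Second, we quantify the value of a forecast. Suppose that prices are random, arbitrarily correlated with one another, and independent of the requests. If a forecast distorts the *mean* margins by a factor $\eta$, our algorithm has ratio $O(\sqrt\eta\ln(2\kappa\delta)+\Gamma+\ln\rho)$ against an optimum that knows the realized prices. The algorithm does not need to know $\eta$.

### 1.2 The Significance of the Theoretical Results

The CR in [1] is $O(\ln\theta)$, where $\theta=U\delta/(L-p^{\max})$. For nonnegative prices, $\rho\delta$ and $\kappa\delta$ are at most $\theta$. Our results therefore say three things about the single station studied there.

* Under adversarial real-time prices the optimal CR is $A+O(\ln 2\theta)$, and $A$ can be polynomial in $\theta$. Running a known-price algorithm at the price $p^{\max}$ guarantees only $O(\kappa\ln(2\rho\delta))$.
* The logarithmic guarantee survives if the operator has an unbiased price forecast, or if it knows the requests in advance.
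* Rescheduling is essential. An algorithm that fixes each schedule on arrival, as in [1, 5], has CR at least $\frac12\min\{\kappa,D^{\max}\}$.

**Table 1: Comparison with the closest results.**

| Work | Admission control | Scheduling | Several stations | Future prices or rewards | CR |
|---|---|---|---|---|---|
| [1] | Yes | Yes | No | Known | $O(\ln\theta)$ |
| [6, 7] | Yes | No | Yes | Known on arrival | $(1+o(1))\ln(\rho\delta)$ |
| [2, 3, 4] | No | Yes | No | Unknown | Optimal deterministic, for cost |
| This work | Yes | Yes | Yes | Unknown | $A+O(\Gamma+\ln(2\rho\delta))$ |

The new difficulty is that any slot left nearly empty may turn out to be the cheap one. An EV that stays slightly longer than its predecessors can thus be worth admitting even when most of its window is crowded. We isolate this as an online covering problem, and show that values, flexible schedules and routing contribute only additive terms to its ratio.

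## 2 Problem Statement

Time is slotted, and the horizon is finite and arbitrary. Station $i$ can deliver $C_i$ units of energy per slot and pays $p_{it}$ per unit in slot $t$. EVs are indexed in order of arrival. The request of EV $n$ consists of a window $\mathcal T_n=\{a_n,\dots,d_n-1\}$, a rate limit $R_n$, a demand $0<E_n\le R_n|\mathcal T_n|$, and a nonempty set $\mathcal S_n$ of at most $M$ stations. Its value $v_n$ is private.

**Offline social welfare maximization problem.** A solution admits some EVs and assigns each to one station $i(n)\in\mathcal S_n$. It delivers $y_{nt}\in[0,R_n]$ in each slot of $\mathcal T_n$, with $\sum_t y_{nt}=E_n$, and it respects the capacities. Its welfare is

$$\sum_{n\text{ admitted}}\Big(v_n-\sum_t p_{i(n)t}\,y_{nt}\Big).$$

The maximum welfare is denoted by $\mathrm{OPT}$.

**Online problem.** At the start of slot $t$, the EVs with $a_n=t$ appear one at a time. The operator offers each a station and a price $\xi_n$, and the EV accepts if $v_n\ge\xi_n$. An accepted EV must be fully served at that station. The prices $p_{it}$ are then announced, and the operator chooses the deliveries of slot $t$.

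An algorithm is $\pi$-competitive if $\mathrm{OPT}\le\pi\,\mathbb E[\mathrm{ALG}]$ for every network and every input fixed in advance.

**Assumptions.** The operator knows $M$ and the following bounds.

1. *Bounded value density:* $v_n/E_n\in[L,U]$.
2. *Bounded availability:* $|\mathcal T_n|\in[D^{\min},D^{\max}]$, where both bounds are positive integers.
3. *Bounded electricity price:* $p_{it}\in[p^{\min},p^{\max}]$, with $p^{\max}<L$. Prices may be negative.
4. *Small rates:* $R_n\le rC_i$ for all $i\in\mathcal S_n$. Each theorem specifies $r$.

Let $\mathrm{CR}^*$ be the infimum of the ratios achievable for some $r>0$.

**Notation.** Scale money so that $L-p^{\max}=1$. Define the *margin* $w_{it}=L-p_{it}\in[1,\kappa]$ and the *premium* $g_n=v_n-LE_n\in[0,(\rho-1)E_n]$. An admitted EV contributes

$$g_n+\sum_t w_{i(n)t}\,y_{nt}\ \ge\ g_n+E_n \tag{1}$$

to welfare. For a sequence $x$ and a set $I$, write $x(I)=\sum_{t\in I}x_t$, and put $x[t,k]=x_t+\dots+x_k$.

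## 3 Algorithm and Results

### 3.1 An Online Posted-Pricing Algorithm

Each station runs a *cover rule*, which selects EVs so as to keep some load in every slot that might become cheap. The rule comes with a load bound $\Lambda$. Set

$$m=\min\{M,\kappa\},\qquad K=\lceil\log_2(\kappa/m)\rceil,\qquad B=7MK+12\ln(30\rho\delta),$$

$$\alpha=\Lambda+B,\qquad h_i=C_i/\alpha,\qquad s=3M/\alpha .$$

Then $sK<1$ and $B+m=O(\Gamma+\ln(2\rho\delta))$. Loads at station $i$ are measured in units of $h_i$. The pricing function is $\phi(z)=(e^{(z-1)/2}-1)^+$, and $\Phi(z)=\int_0^z\phi$.

**Algorithm 1: Real-Time Posted-Pricing Algorithm (RPA).**

*When EV $n$ arrives:*

1. Each station $i\in\mathcal S_n$ shows its cover rule the window $\mathcal T_n$ and the size $f_n=(1-sK)E_n/(h_i|\mathcal T_n|)$. The rule either *wants* the request or *passes* it.

2. If some station wants it, choose one such station $i$ uniformly at random and post $\xi_n=LE_n$. The EV accepts, and we say that $i$ *takes* it. Split its demand as follows.
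   * The *firm part* delivers $h_if_n$ in every slot of $\mathcal T_n$.
   * For each level $j=0,\dots,K-1$, a *slice* has energy $sE_n$ and rate limit $sR_n$. Call a slot *open* if the initial plans of the earlier level-$j$ slices at $i$ put less than $sC_i$ in it. Build the initial plan of the slice backwards from $d_n-1$. Give $sR_n$ to each open slot and $sE_n/|\mathcal T_n|$ to each other slot, until the energy runs out.

3. If every station passes, let $z_{it}$ be the load of the EVs previously admitted by this step. For each $i\in\mathcal S_n$, compute the surcharge
$$c_{ni}=\min_y\ h_i\sum_{t\in\mathcal T_n}\big[\Phi(z_{it}+y_t/h_i)-\Phi(z_{it})\big]$$
over $0\le y_t\le R_n$ with $\sum_t y_t=E_n$. Use the water-filling minimizer $y_t=\min\{R_n,h_i(\bar z-z_{it})^+\}$, where $\bar z$ is chosen to meet the demand. Offer a station with the least surcharge $c_n$, at the price $\xi_n=LE_n+c_n$. If the EV accepts, fix this schedule.

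*When the prices of slot $t$ are announced:*

4. For each station $i$ and level $j$ with $w_{it}\ge2^jM$, move energy of level-$j$ slices from later slots into slot $t$, respecting their rate limits. Continue until that level delivers at least $sC_i$ in slot $t$ or nothing more can be moved. Then deliver what is planned for slot $t$.

Every posted price is at least $LE_n$, so the operator profits from every session. RPA is deterministic when $M=1$.

**Cover rules.** A cover rule is deterministic and never sees realized prices. Let $u_t$ be the total size of the taken requests whose windows contain $t$, and let $Z$ be the union of the passed windows. If a wanted request goes to another station, the rule forgets it and keeps its previous state. In analyzing one rule, we may therefore assume that every wanted request is taken.

*The ledger rule* keeps a virtual load $\tilde u$, a set of slots $\tilde Z$ and a rounding credit $\chi$, all initially zero or empty. Its balance is

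$$\Psi(\tilde u,\tilde Z)=\sum_t(\tilde u_t-1)^+-\kappa\sum_{t\in\tilde Z}(1-\tilde u_t)^+ .$$

For request $n$, let $\psi(x)=\Psi(\tilde u+x\mathbf 1_{\mathcal T_n},\tilde Z\cup\mathcal T_n)$. This function is continuous and nondecreasing.

* If $\psi(f_n)<0$, want the request and set $\tilde f_n=f_n$.
* Otherwise call the request *closing*. Let $\tilde f_n$ be the least $x\ge0$ with $\psi(x)\ge0$, and add $\mathcal T_n$ to $\tilde Z$. If $\chi\ge\tilde f_n$, pass and subtract $\tilde f_n$ from $\chi$. If not, want the request and add $f_n-\tilde f_n$ to $\chi$.

In both cases, add $\tilde f_n\mathbf 1_{\mathcal T_n}$ to $\tilde u$.

*The ramp rule* uses positive forecast margins $b_t$ and a height $H>0$. It wants request $n$ exactly when some $t\in\mathcal T_n$ satisfies

$$u_t+f_n\le H\,r_n(t),\qquad\text{where } r_n(t)=\frac{b[t,d_n-1]}{b(\mathcal T_n)}. \tag{2}$$

### 3.2 Main Results

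Let $\ell_j=\max\{j,D^{\min}\}$. For $x\in\mathbb R_{\ge0}^{D^{\max}}$ and $1\le k\le D^{\max}$, define

$$G_k(x)=\sum_{j=1}^k\ell_jx_j+(\kappa-1)\sum_{t=1}^k\min\{1,x[t,k]\}.$$

This is continuous and strictly increasing in $x_k$. It equals $G_{k-1}(x)$ at $x_k=0$, where $G_0=0$, and it is at least $\kappa k$ at $x_k=1$. The equations $G_k(x^*)=\kappa k$ therefore determine $x^*_1,x^*_2,\ldots\in(0,1]$ in turn. Define

$$A=x^*_1+\dots+x^*_{D^{\max}}.$$

**Theorem 1.** *Run RPA with the ledger rule and $\Lambda=A+2$. If $0<\epsilon\le1/2$ and $r\le\epsilon/(A+2+B)$, then RPA is feasible and its CR is at most*

$$\frac{A+2+B}{1-\epsilon}+m .$$

*In particular, $\mathrm{CR}^*\le A+O(\Gamma+\ln(2\rho\delta))$.*

For the next theorem, the operator has a forecast $b_{it}\in[1,\kappa]$ of each margin. Put $\Delta=\delta\cdot\max b/\min b\le\kappa\delta$.

**Theorem 2.** *Fix the requests and values, and let the prices have any joint distribution on $[p^{\min},p^{\max}]$. Suppose that, at each station $i$, the numbers $\mathbb E[w_{it}]/b_{it}$ lie within a factor $\eta$ of one another. Run RPA with the ramp rule, $H=B/(2+\ln\Delta)$ and $\Lambda=B$. Let*

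$$\pi=\max\{2B,\ 4(1+\sqrt\eta)(2+\ln\Delta)\}.$$

*If $r\le1/\pi$, then RPA is feasible and $\mathbb E[\mathrm{OPT}]\le(\pi+m)\,\mathbb E[\mathrm{ALG}]$.*

An unbiased forecast has $\eta=1$ and gives the ratio $O(\Gamma+\ln(2\rho\delta))$, since $\ln\kappa\le\Gamma$. A constant forecast has $\Delta=\delta$ and $\eta\le\kappa$ on every price sequence.

The following comparison links our upper and lower bounds.

**Lemma 1.** *If $x,x'\ge0$ and $G_k(x)\le G_k(x')$ for all $k$, then $\sum_jx_j\le\sum_jx'_j$.*

*Proof.* Otherwise, let $k$ be the first index with $x[1,k]>x'[1,k]$. Then $x[t,k]>x'[t,k]$ for every $t\le k$. With $\ell_0=0$,

$$\sum_{j\le k}\ell_jx_j=\sum_{t\le k}(\ell_t-\ell_{t-1})\,x[t,k].$$

These coefficients are nonnegative and the first is positive. Hence $G_k(x)>G_k(x')$, a contradiction. ∎

**Theorem 3.** *Let $J=\min\{D^{\max},1+\lfloor\log_2(\kappa/m)\rfloor\}$. For every $r>0$, every randomized online algorithm, even one that observes values, has CR at least*

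$$\max\{A,\ mJ/4,\ 1+\ln\rho\}.$$

*Proof.* Consider a $\pi$-competitive algorithm.

*The bound $A$.* Use one station of capacity $C$, and number the slots from $2-D^{\min}$. For $j=1,\dots,D^{\max}$, batch $j$ consists of small EVs with total rate $C$ and window $\{j-\ell_j+1,\dots,j\}$. Each has $E_n=R_n\ell_j$ and $v_n=LE_n$. The batches arrive in order, and the margin is $1$ before slot $1$. All admission decisions precede the announcement of the price of slot $1$.

Let $x_j$ be $\pi$ times the expected admitted fraction of batch $j$. Every admitted EV charges at full rate in slot $1$, so $\sum_jx_j\le\pi$.

Fix $k$ and let $I=\{1\le t\le k:x[t,k]<1\}$. Consider the input that stops after batch $k$, with margin $\kappa$ on $I$ and $1$ elsewhere. The decisions on the first $k$ batches have the same distribution as before. The optimum can serve all of batch $k$, so competitiveness gives

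$$\sum_{j\le k}\ell_jx_j+(\kappa-1)\sum_{t\in I}x[t,k]\ \ge\ k+(\kappa-1)|I| .$$

Adding $(\kappa-1)(k-|I|)$ to both sides gives $G_k(x)\ge\kappa k$. Lemma 1 yields $\pi\ge A$.

*The bound $mJ/4$.* One EV names $M$ stations. It has window $\{1,\dots,D^{\max}\}$, demand and rate limit $E$, and value $LE$. Draw a station $i^*$ uniformly. Independently, draw $j^*\in\{1,\dots,J\}$ with $\Pr[j^*\ge j]=2^{1-j}$. The margin at $i^*$ is $2^{j-1}m$ in each slot $j\le j^*$, and all other margins are $1$. Since $\Pr[j^*=j]\ge2^{-j}$, we have $\mathbb E[\mathrm{OPT}]\ge EmJ/2$.

Fix the algorithm's random bits. It selects $i^*$ with probability at most $1/M$. Given that it does, let $y_j$ be its delivery in slot $j$ when $j^*\ge j$. Then $\sum_jy_j\le E$, and

$$\mathbb E[\mathrm{ALG}]\le E+\frac1M\sum_j2^{1-j}\,2^{j-1}m\,y_j\le2E .$$

*The bound $1+\ln\rho$.* Take one station, the constant price $p^{\max}$, and inflexible EVs with a common window. This is online knapsack with small items and value densities in $[1,\rho]$, for which every randomized algorithm has ratio at least $1+\ln\rho$ [8]. ∎

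The second construction uses a fixed distribution, so its bound holds even when the price distribution is known.

**Proposition 4.** *Let $\gamma=\sqrt{(\kappa+1)/2}$ and $\sigma=\max\{D^{\min},\gamma+1\}$. Then*

$$\gamma\ln\Big(1+\frac{D^{\max}}{\sigma+1}\Big)\ \le\ A\ \le\ (\gamma+1)\Big(2+\ln\max\Big\{1,\frac{D^{\max}}{\sigma}\Big\}\Big).$$

**Corollary 5.** *If $M=1$, then $A\le\mathrm{CR}^*\le A+O(\ln(2\kappa\rho\delta))$. For every $M$, if $D^{\min}\ge\sqrt\kappa$, then*

$$\mathrm{CR}^*=\Theta\big(\sqrt\kappa\ln(2\delta)+\Gamma+\ln\rho\big)\quad\text{and}\quad \mathrm{CR}^*=\sqrt{\kappa/2}\,\ln\delta+O\big(\sqrt\kappa+\Gamma+\ln(2\rho\delta)\big).$$

*Proof.* The first claim combines Theorems 1 and 3. If $D^{\min}\ge\sqrt\kappa$, then $\sigma+1\le3D^{\min}$, so

$$\gamma\ln(1+\delta/3)\le A\le(\gamma+1)(2+\ln\delta).$$

Also $1+\log_2\kappa\le2\sqrt\kappa\le2D^{\max}$, so $mJ=\Omega(\Gamma)$. The same two theorems give the remaining claims. ∎

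**Proposition 6.** *Let $M=1$.*

*(i) If the requests are known in advance, while values and prices are not, then the ratio $O(\ln(2\kappa\rho\delta))$ is achievable for $r\le1/(B+4)$.*

*(ii) Every algorithm that fixes each schedule on arrival has CR at least $\frac12\min\{\kappa,D^{\max}\}$.*

## 4 Competitive Analysis

### 4.1 Roadmap for the Proof

The first lemma reduces the whole problem to covering. The other two analyze the cover rules.

**Lemma 2.** *Fix the requests and values. Let the prices be independent of RPA's random choices, and put $\mu_{it}=\mathbb E[w_{it}]$. Suppose that $r\le1/\alpha$ and that, for some $\beta>0$, the cover rule at each station $i$ always ends with*

$$\max_tu_t\le\Lambda\qquad\text{and}\qquad\sum_t\mu_{it}u_t\ge\beta\,\mu_i(Z). \tag{3}$$

*Then RPA is feasible and $\mathbb E[\mathrm{OPT}]\le(\max\{\alpha,\alpha/\beta\}+m)\,\mathbb E[\mathrm{ALG}]$.*

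**Lemma 3.** *If all sizes are at most $\epsilon$, the ledger rule satisfies $\max_tu_t\le A+1+2\epsilon$. It also satisfies $\sum_t\mu_tu_t\ge(1-\epsilon)\mu(Z)$ for all weights $\mu_t\in[1,\kappa]$.*

**Lemma 4.** *If all sizes are at most $\epsilon$, the ramp rule satisfies $\max_tu_t\le H(2+\ln\Delta)$. If the positive numbers $\mu_t/b_t$ lie within a factor $\eta$ of one another, it also satisfies*

$$\sum_t\mu_tu_t\ge\Big(\frac{H}{1+\sqrt\eta}-\epsilon\Big)\mu(Z).$$

Every size satisfies $f_n\le R_n/h_i\le r\alpha$. Theorem 1 thus follows from Lemmas 2 and 3, with deterministic prices and $\beta=1-\epsilon$.

In Theorem 2 we have $\alpha=2B$, and the sizes are at most $2B/\pi\le H/(2+2\sqrt\eta)$. Lemma 4 gives (3) with $\beta=H/(2+2\sqrt\eta)$. Then $\max\{\alpha,\alpha/\beta\}=\pi$, and Lemma 2 completes the proof.

### 4.2 Proof of Lemma 2

We use the inequality

$$\phi(z+1)=e^{z/2}-1\le\Phi(z)+z\qquad(z\ge0). \tag{4}$$

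For $z\le1$ the right side is $z$, and (4) follows from convexity. For $z\ge1$ the right side is $2e^{(z-1)/2}-1$, and $2e^{-1/2}>1$.

**Step 1: the load of taken EVs.** Every slot offers a slice at least $sE_n/|\mathcal T_n|$, so its initial plan holds all of its energy. The total rate of an EV is at most $(1-sK)R_n+KsR_n=R_n$.

Fix a station, and use units with $h_i=1$ in this step and the next. Then $sC_i=3M$ and $R_n\le1$. Let $F_t$ be the sum of $E_n/|\mathcal T_n|$ over the taken EVs present in slot $t$. By (3),

$$F_t\le\frac{\Lambda}{1-sK}=\Lambda+\frac{3MK\Lambda}{\alpha-3MK}\le\Lambda+3MK .$$

At each level, the initial plans put at most $3M+1$ into slot $t$ while it is open, and at most $sF_t$ afterwards. Energy is moved into slot $t$ only up to a total of $3M$. The load of the taken EVs is therefore at most

$$(1-sK)F_t+K(3M+1+sF_t)\le\Lambda+7MK .$$

**Step 2: the load of surcharged EVs.** Suppose that the final load $z$ has maximum $3\zeta>0$, attained in slot $\tau$. Consider the EVs that receive energy in $\tau$ and leave its load above $\zeta$. Together they receive at least $2\zeta$ there. Each of their windows contains either the $\lceil D^{\min}/2\rceil$ slots that end at $\tau$ or the $\lceil D^{\min}/2\rceil$ slots that start at $\tau$. For one of these two intervals, call it $I$, the EVs under consideration whose windows contain $I$ receive at least $\zeta$ in $\tau$.

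We claim that $z_t\ge\zeta$ throughout $I$. If $z_t<\zeta$, each of these EVs left $t$ less loaded than $\tau$. Water-filling then gave it its full rate in $t$, which is at least what it received in $\tau$. Summing gives $z_t\ge\zeta$, a contradiction.

An accepted surcharge is at most $g_n\le(\rho-1)E_n$. The EVs whose windows meet $I$ receive all their energy within $|I|+2D^{\max}$ slots. Their surcharges total at least $\sum_{t\in I}\Phi(z_t)$, so

$$|I|\,\Phi(\zeta)\le(\rho-1)(|I|+2D^{\max})\,3\zeta\le15(\rho-1)\delta\,|I|\,\zeta .$$

By (4), $e^{\zeta/2}-1\le15\rho\delta\zeta$. Since $e^{\zeta/2}-1\ge(\zeta/2)e^{\zeta/4}$, we obtain $3\zeta\le12\ln(30\rho\delta)$. Together with Step 1, the total load is at most $\Lambda+B=\alpha$. Thus RPA is feasible.

**Step 3: slices capture the cheap slots.** Fix the prices, a station $i$ and a level $j$. Let $\mathcal G=\{t:w_{it}\ge2^jM\}$, and let $Y$ be the energy that level-$j$ slices at $i$ receive in $\mathcal G$. Let $y^*$ be any feasible schedule at $i$ for a subset of the EVs taken there. We claim that

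$$s\sum_n\sum_{t\in\mathcal G}y^*_{nt}\le3Y . \tag{5}$$

Let $q_{nt}$ be the initial plan of the slice of EV $n$, and let $y_{nt}$ be its delivery. Put $Y_n=\sum_{t\in\mathcal G}y_{nt}$. Energy only moves into slots of $\mathcal G$, so $\sum_{t\in\mathcal G}q_{nt}\le Y_n$.

Let $\mathcal G'$ consist of the slots of $\mathcal G$ with $\sum_n(q_{nt}+y_{nt})<sC_i$. In every other slot of $\mathcal G$, the capacity constraint gives

$$s\sum_ny^*_{nt}\le\sum_n(q_{nt}+y_{nt}).$$

Each slot of $\mathcal G'$ was always open, and moving energy into it stopped because nothing more could be moved. Fix $n$ and distinguish two cases.

*Case (i): $q_{nt}+y_{nt}\ge sR_n$ for all $t\in\mathcal G'\cap\mathcal T_n$.* Then $sy^*_{nt}\le q_{nt}+y_{nt}$ throughout $\mathcal G'$.

*Case (ii): $q_{nt}+y_{nt}<sR_n$ for some $t\in\mathcal G'\cap\mathcal T_n$.* Since $q_{nt}<sR_n$, the initial plan has no energy before $t$. Since $y_{nt}<sR_n$, no energy remains after $t$. The whole slice was therefore delivered in $\mathcal G$, and $Y_n=sE_n\ge s\sum_ty^*_{nt}$.

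In both cases,

$$s\sum_{t\in\mathcal G'}y^*_{nt}\le Y_n+\sum_{t\in\mathcal G'}(q_{nt}+y_{nt}).$$

Summing over $n$ and adding the slots of $\mathcal G\setminus\mathcal G'$ proves (5).

**Step 4: the premiums of the optimum.** For each realization of the prices, fix an optimal solution. Let $\mathcal O$ be its admitted set, $o(n)$ its stations and $y^*$ its schedule. Write

$$\mathrm{ALG}=W_{\rm prem}+W_{\rm firm}+W_{\rm slice}+W_{\rm sur}.$$

The first three terms are the premiums of the taken EVs, the margins on their firm parts, and the margins on their slices. The last is the welfare of the set $\mathcal V$ of EVs admitted with a surcharge.

The taken EVs in $\mathcal O$ have total premium at most $W_{\rm prem}$. Every other $n\in\mathcal O$ was quoted a surcharge. With $z$ denoting the final loads, and since $y^*_{nt}\le h_{o(n)}$,

$$g_n\le(g_n-c_n)^++c_{n,o(n)}\le(g_n-c_n)^++\sum_ty^*_{nt}\,\phi(z_{o(n)t}+1).$$

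Sum over these EVs, and apply the capacity constraints and (4). Their total premium is at most

$$\sum_{n\in\mathcal V}(g_n-c_n)+\alpha\sum_{i,t}h_i\big(\Phi(z_{it})+z_{it}\big)=\sum_{n\in\mathcal V}\big[g_n-c_n+\alpha(c_n+E_n)\big].$$

Since $g_n\ge c_n$ on $\mathcal V$ and $\alpha\ge1$, inequality (1) bounds this by $\alpha W_{\rm sur}$.

**Step 5: the margins of the optimum.** First consider the EVs $n\in\mathcal O$ that station $o(n)$ passed. Their total margin is at most $\sum_iC_i\,w_i(Z_i)$. The sets $Z_i$ and the loads $u_i$ are independent of the prices. By (3), the expectation of this margin is at most $(\alpha/\beta)\,\mathbb E[W_{\rm firm}]$.

Let $\mathcal O'$ be the set of EVs $n\in\mathcal O$ that $o(n)$ wanted. Each was taken by some station, so $\sum_{n\in\mathcal O'}E_n\le W_{\rm firm}+W_{\rm slice}$. Every $w\in[1,\kappa]$ satisfies

$$w\le m+\sum_{j=0}^{K-1}2^jM\,\mathbf 1[w\ge2^jM].$$

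The margin of $n$ in the optimum is therefore at most $mE_n+Q_n$, where

$$Q_n=\sum_{j=0}^{K-1}2^jM\sum_{t:\,w_{o(n)t}\ge2^jM}y^*_{nt}.$$

Let $\mathcal O''\subseteq\mathcal O'$ consist of the EVs taken by $o(n)$ itself. Multiplying (5) by $2^jM$ and summing over stations and levels gives $\sum_{n\in\mathcal O''}Q_n\le(3/s)W_{\rm slice}$.

Condition on the prices and on the random choices made before EV $n$. This determines $Q_n$ and whether $n\in\mathcal O'$. If $n\in\mathcal O'$, then $n\in\mathcal O''$ with probability at least $1/M$. Hence

$$\mathbb E\sum_{n\in\mathcal O'}Q_n\le\frac{3M}{s}\,\mathbb E[W_{\rm slice}]=\alpha\,\mathbb E[W_{\rm slice}].$$

Steps 4 and 5 together give

$$\mathbb E[\mathrm{OPT}]\le\mathbb E\Big[W_{\rm prem}+\alpha W_{\rm sur}+\Big(\frac\alpha\beta+m\Big)W_{\rm firm}+(\alpha+m)W_{\rm slice}\Big],$$

which proves the lemma. ∎

### 4.3 Proof of Lemma 3

The rule maintains $\Psi(\tilde u,\tilde Z)\ge0$, $Z\subseteq\tilde Z$ and $0\le\chi\le\epsilon$. A request with $\tilde f_n>0$ has two further properties.

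* **(a)** $\psi(\tilde f_n)\le0$, by the definition of $\tilde f_n$.
* **(b)** Its window ends after every window already added to $\tilde Z$. Otherwise one of those windows, which starts no later, would contain $\mathcal T_n$. This would give $\psi(0)\ge0$ and hence $\tilde f_n=0$.

**Rounding.** Only closing requests with $\tilde f_n>0$ make $u$ differ from $\tilde u$ or change $\chi$. By (b), their windows are ordered by both endpoints, so those containing a given slot $t$ are consecutive. The difference $u_t-\tilde u_t$ equals the change in $\chi$ over these requests. Thus $|u_t-\tilde u_t|\le\epsilon$, and $u_t=\tilde u_t$ outside $\tilde Z$.

**Coverage.** For weights $\mu_t\in[1,\kappa]$,

$$\sum_t\mu_t\tilde u_t-\mu(\tilde Z)\ \ge\ \sum_t\mu_t(\tilde u_t-1)^+-\sum_{t\in\tilde Z}\mu_t(1-\tilde u_t)^+\ \ge\ \Psi(\tilde u,\tilde Z)\ \ge\ 0 .$$

Hence $\sum_t\mu_tu_t\ge(1-\epsilon)\mu(\tilde Z)$. This implies the claimed bound, which is trivial if $\epsilon\ge1$.

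**Load.** Fix a slot, and renumber time so that it is slot $1$. It suffices to show that $\tilde u_1\le A+1+\epsilon$, so assume that $\tilde u_1$ eventually reaches $1$. Let $(u^0,Z^0)$ be the value of $(\tilde u,\tilde Z)$ just after the request at which this first happens, and let $a$ be the arrival slot of that request. Then $u^0_1\le1+\epsilon$, and $u^0_t\ge1$ for $a\le t\le1$.

Consider the subsequent requests that contain slot $1$ and have $\tilde f_n>0$. Let $x_j$ be the sum of $\tilde f_n$ over those whose last slot is $j$. We show that $G_k(x)\le\kappa k$ for every $k$. Lemma 1 then gives $\sum_jx_j\le A$, as required.

If none of these requests ends by slot $k$, then $G_k(x)=0$. Otherwise, let $q$ be the virtual load of those that do, and let $n$ be the last of them to arrive. The load $q$ is supported on $[a,k]$, and

$$\sum_tq_t\ge\sum_{j\le k}\ell_jx_j,\qquad q_t=x[t,k]\quad(1\le t\le k). \tag{6}$$

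Just after request $n$ we have $\tilde u\ge u^0+q$. By (b), we also have $\tilde Z\cup\mathcal T_n\subseteq Z^0\cup[a,k]$. Now $u^0\ge1$ on $[a,0]$, and $y\mapsto(y-1)^+$ is superadditive on $[0,\infty)$. Therefore

$$\sum_t(\tilde u_t-1)^+\ge\sum_t(u^0_t-1)^++\sum_{t\le0}q_t+\sum_{t=1}^k(q_t-1)^+,$$

$$\sum_{t\in\tilde Z\cup\mathcal T_n}(1-\tilde u_t)^+\le\sum_{t\in Z^0}(1-u^0_t)^++\sum_{t=1}^k(1-q_t)^+ .$$

Combining these inequalities with (a) and $\Psi(u^0,Z^0)\ge0$ gives

$$0\ \ge\ \sum_{t\le0}q_t+\sum_{t=1}^k\big[(q_t-1)^+-\kappa(1-q_t)^+\big].$$

The bracket equals $q_t+(\kappa-1)\min\{1,q_t\}-\kappa$. By (6), the right side is at least $G_k(x)-\kappa k$. ∎

### 4.4 Proof of Lemma 4

**Load.** Fix a slot $\tau$. For each taken request $n$ containing $\tau$, choose a slot $t_n$ that satisfied (2).

Suppose that $t_n\le\tau$. All earlier windows start by $a_n$, so at that moment $u_\tau+f_n\le u_{t_n}+f_n\le H$. Applying this to the last such request shows that these requests have total size at most $H$.

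For the requests with $t_n>\tau$, put $\underline b=D^{\min}\min_tb_t$ and

$$\nu_t=\frac{b_t}{\max\{\underline b,\ b[\tau,t]\}}\qquad(t\ge\tau).$$

For $t\in\mathcal T_n$ the denominator is at most $b(\mathcal T_n)$, so $r_n(t_n)\le\nu[t_n,d_n-1]$. Let $X_k$ be the total size of those of these requests that end by slot $k$. If $X_k>0$, let $n$ be the last of them to arrive. Every request counted in $X_k-X_{t_n-1}$ contains $t_n$, so (2) gives

$$X_k-X_{t_n-1}\le H\,\nu[t_n,k].$$

By induction on $k$, $X_k\le H\,\nu[\tau,k]$. Finally,

$$\nu[\tau,\tau+D^{\max}-1]\le\int_0^{\underline b\Delta}\frac{dy}{\max\{\underline b,y\}}=1+\ln\Delta .$$

**Coverage.** For $t\in Z$, let $\bar r_t$ be the largest $r_n(t)$ among the passed requests containing $t$. Since (2) failed for those requests, $u_t\ge H\bar r_t-\epsilon$. We claim that

$$b(\{t\in Z:\bar r_t\le y\})\le y\,b(Z)\qquad(0\le y\le1). \tag{7}$$

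Take a minimal family of passed windows with union $Z$, and list it from left to right as $I_1,I_2,\dots$. Put $P_l=I_l\setminus I_{l+1}$, keeping the last window whole. The sets $P_l$ partition $Z$, and $P_l$ is a prefix of $I_l$.

The slots of $I_l$ with $\bar r_t\le y$ lie in a suffix of $I_l$ of weight at most $y\,b(I_l)$. Those in $P_l$ therefore have weight at most

$$\big(y\,b(I_l)-b(I_l\setminus P_l)\big)^+\le y\,b(P_l).$$

Summing over $l$ proves (7).

Rescale $\mu$ so that $b\le\mu\le\eta b$, and put $\lambda=1/(1+\sqrt\eta)$. Integrating (7) gives

$$\sum_{t\in Z}\mu_t(\bar r_t-\lambda)\ \ge\ \sum_{t\in Z}b_t(\bar r_t-\lambda)^+-\eta\sum_{t\in Z}b_t(\lambda-\bar r_t)^+\ \ge\ \frac{(1-\lambda)^2-\eta\lambda^2}{2}\,b(Z)=0 .$$

Hence $\sum_t\mu_tu_t\ge(H\lambda-\epsilon)\mu(Z)$. ∎

### 4.5 Proof of Proposition 4

Fix $k$, and write $S_l=x[k-l+1,k]$. Then

$$G_k(x)-\kappa k=\sum_{j\le k}\ell_jx_j-k-(\kappa-1)\sum_{l=1}^k(1-S_l)^+. \tag{8}$$

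We use the identity $(\kappa-1)/(2\gamma+2)=\gamma-1$ and the elementary bounds

$$\frac{\omega-1}{2}\le\sum_{l\ge1}\Big(1-\frac l\omega\Big)^+\le\frac\omega2\qquad(\omega>0).$$

**Lower bound.** Take $x_j=\gamma/(j+\sigma)$, so that $\ell_jx_j\le\gamma$. Put $N=k+\sigma$ and $\omega=1+k/(\gamma+1)\le N/(\gamma+1)$. Every integer $1\le l<\omega$ satisfies $l\le k$ and $S_l\le\gamma l/(N-l)$. For such $l$,

$$1-S_l\ge\frac{N-(\gamma+1)l}{N-l}\ge1-\frac l\omega .$$

Thus (8) is at most $\gamma k-k-(\kappa-1)k/(2\gamma+2)=0$. By Lemma 1,

$$A\ge\sum_jx_j\ge\gamma\ln\Big(1+\frac{D^{\max}}{\sigma+1}\Big).$$

**Upper bound.** Take $x_j=\min\{1,(\gamma+1)/\ell_j\}=(\gamma+1)/\max\{j,\sigma\}$. Add $\gamma+1$ at the first index $j_0$ with $\ell_{j_0}>\gamma+1$, if there is one.

If $\ell_k\le\gamma+1$, then $x_k=1$ and $G_k(x)\ge\kappa k$. Otherwise,

$$\sum_{j\le k}\ell_jx_j\ge(\gamma+1)(\ell_{j_0}+k-j_0)\ge(\gamma+1)\ell_k\qquad\text{and}\qquad S_l\ge\frac{(\gamma+1)l}{\ell_k}.$$

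Then (8) is at least $(\gamma+1)\ell_k-\ell_k-(\gamma-1)\ell_k\ge0$. By Lemma 1, $A\le\sum_jx_j$. Comparing this sum with an integral gives the stated bound. ∎

### 4.6 Proof of Proposition 6

(i) Run RPA with $\Lambda=4$, so that all sizes are at most $1$. At each station, take an inclusion-minimal set of requests such that $u\ge1$ on the window of every request outside the set. The set of all requests has this property, so a minimal one exists.

Suppose that $u_\tau\ge4$. Among the taken requests containing $\tau$, choose the earliest arrivals with total size in $[1,2)$, and the latest departures with total size in $[1,2)$. Some taken request containing $\tau$ is in neither group. The two groups keep $u\ge1$ on its whole window, so it can be removed. This contradicts minimality.

Hence (3) holds with $\beta=1$. The selection does not use prices, so Lemma 2 gives the ratio $B+5$.

(ii) Present one EV with a window of $D^{\max}$ slots, demand and rate limit $E$, and value $LE$. Some slot is assigned expected energy at most $E/D^{\max}$. Give that slot margin $\kappa$ and all others margin $1$. The ratio is at least $\kappa/(1+\kappa/D^{\max})\ge\frac12\min\{\kappa,D^{\max}\}$. ∎

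## 5 Related Work

**Admission when rewards are known.** Our model extends that of [1], which builds on online knapsack [8], its fractional EV variant [5], and knapsack with departures [9]. For inflexible jobs on several servers, Ekbatani et al. [6] obtain the optimal leading term $\ln(\rho\delta)$. Chen et al. [7] obtain it under only local bounds on rewards, which are still revealed on arrival. Ekbatani et al. also allow each job's reward to be known only up to an interval, at a loss linear in the uncertainty factor. In our model the uncertainty belongs to slots and is shared by all EVs at a station, which is what the cover rules exploit.

**Buying at unknown prices.** Yi, Lin and Chen [2] study one EV under real-time prices. Yang et al. [3] and Lechowicz et al. [4] study energy procurement with storage, the latter also with flexible demand. Square roots of the price range are familiar in these cost-minimization problems. Ours has a different cause: for welfare, price uncertainty alone costs a single station only a logarithm (Proposition 6).

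**Techniques used here.** The surcharge in Algorithm 1 follows the water-filling prices of [1, 5], and its analysis in Step 4 is the standard exponential-price argument going back to [10]. The ledger rule does the least that preserves a target ratio. This is the threat-based principle of El-Yaniv et al. [11], developed further in [2, 12]. Geometric price thresholds and rising price sequences also come from one-way trading [11]. Nested intervals, and admission based on the share of an interval that is newly covered, appear in randomized interval scheduling [13, 14]. The new elements are the covering formulation and its recursion, the load bounds for the two rules, and the backward-planned slices that make the cost of flexibility additive.

## 6 Conclusions

For small charging rates and stays of at least $\sqrt\kappa$ slots, we determined the order of the optimal CR for joint pricing, routing and scheduling under real-time electricity prices. It is the sum of a commitment term $\sqrt\kappa\ln(2\delta)$, a routing and timing term $M\ln(1+\kappa/M)$, and a value term $\ln\rho$. When prices are independent of the requests, an unbiased forecast removes the factor $\sqrt\kappa$.

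We have not optimized the constants in the additive term or evaluated the algorithm on charging data. Open directions include station-dependent values, forecasts that are revised over time, and occasional price spikes above the drivers' values.
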